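# How Many $L$-Moments? Sharp Rates for Simultaneous Inference Along the Parallel Trends Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel trends on $L$-moments identify treatment effects on the location, dispersion, and shape of an outcome distribution. Schindl, Fry, Gunsilius and Wasserman (2026) justify simultaneous inference on $K$ such moments when the quantile function is Lipschitz, the variances obey a lower bound, and $K^5\log^4 n=o(n)$. We show that the variance bound is automatic and that their procedure works whenever $K=O(n^{1/4})$. This threshold is exact: beyond it, no procedure gives valid intervals of efficient length for every Lipschitz quantile function. If the quantile density is Hölder of order $s<1$, the sharp exponent is $1/(4-2s)$. The same procedure also handles unbounded outcomes with regular tails, including normal, lognormal, and finite-variance Pareto laws, for $K$ up to $\sqrt n$ divided by a power of $\log n$. For $s>1$, smoothed standard errors permit $K=o(n/\log n)$. The positive results extend to difference-in-differences with repeated cross sections.

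## 1 Introduction

A policy can change the shape of an outcome distribution as well as its mean. The $L$-moments of Hosking (1990), which are the Legendre coefficients of the quantile function, describe such changes one feature at a time. Schindl et al. (2026) show that parallel trends on any set of $L$-moments identify the corresponding treatment effects. Reconstructing a distribution can require many coordinates; in their Medicare data, risk estimation selects about 44. It is therefore important to know how many coordinates admit simultaneous inference.

For a fixed weight function, asymptotic normality of $L$-statistics is classical (Chernoff, Gastwirth and Johns, 1967). Alvarez, Chiann and Morettin (2025) use a growing number of $L$-moments to estimate a parameter of fixed dimension. Chernozhukov, Chetverikov and Kato (2015, 2017) develop Gaussian and bootstrap approximations for maxima of many averages, and Song, Chen and Kato (2019) treat $U$-statistics of growing order. The closest result, and the strongest we know for this problem, is Theorem 7 of Schindl et al. (2026), their main inferential theorem. It allows slightly fewer than $n^{1/5}$ moments. Its Lipschitz assumption also forces the outcome to be bounded.

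We determine how the admissible number of moments depends on the quantile density $q=Q'$.

| Assumption on $q$ | Sufficient growth | Limitation proved |
|---|---|---|
| Bounded | $K=O(n^{1/4})$ | Necessary for any procedure |
| Hölder, $0<s<1$ | $K=o(n^{1/(4-2s)})$ | $O(n^{1/(4-2s)})$ necessary for any procedure |
| Regular tails, possibly unbounded | $K=o(\sqrt n/\log^{C}n)$ | Jackknife variance is inflated beyond $\sqrt n$ |
| Hölder, $s>1$, with smoothed scores | $K=o(n/\log n)$ | |

The gains come from keeping the oscillation of the Legendre weights when bounding nonlinear remainders. Bessel's inequality shows that only a few coordinates can have a large quadratic remainder, and those few do not affect the maximum. A martingale indexed by rank controls the higher orders and the tails.

Section 2 reviews the procedure. Section 3 gives the sharp thresholds, and Section 4 treats unbounded outcomes and smooth quantile functions. Section 5 returns to difference-in-differences, and Section 6 concludes. All proofs are in the Supplementary Material.

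## 2 Estimation and Inference

Let $Y_i=Q(U_i)$, where $U_1,\dots,U_n$ are independent uniforms. Throughout, the quantile function $Q$ is nonconstant, square integrable, and locally absolutely continuous, with derivative $q$. Let $\phi_k(u)=\sqrt{2k-1}\,P_{k-1}(2u-1)$, where $P_j$ is the Legendre polynomial of degree $j$. The normalized $L$-moments are
$$\lambda_k=\int_0^1Q\phi_k=\sum_{p=1}^k a_{kp}\,\mathbb E\max(Y_1,\dots,Y_p),\qquad\text{where }\int_0^u\phi_k=\sum_{p=1}^ka_{kp}u^p.$$

The unbiased estimator $\hat\lambda_k$ averages each maximum over all $p$-subsets of the sample. The plug-in estimator $\tilde\lambda_k$ averages over all $p$-tuples; equivalently, $\tilde\lambda_k=\int Q_n\phi_k$ for the empirical quantile function $Q_n$. We write $\lambda_k^\circ$ for either one. Their common influence function and efficient variance are
$$\ell_{i,k}=-\int_0^1\phi_k\,d_i\,q,\qquad d_i(u)=\mathbb I(U_i\le u)-u,\qquad \sigma_k^2=\mathbb E\ell_{i,k}^2. \tag{1}$$
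Thus $\ell_{i,k}$ is the centered value at $U_i$ of any antiderivative of $\phi_kq$.

For both estimators, Schindl et al. use the jackknife scores $\hat\ell_{i,k}=(n-1)(\hat\lambda_k-\hat\lambda_k^{(-i)})$ and set $\hat\sigma_k^2=n^{-1}\sum_i\hat\ell_{i,k}^2$. Let $K=K_n<n$ be deterministic with $K_n\to\infty$. For independent standard normal multipliers $\xi_i$, define
$$T=\max_{k\le K}\frac{\sqrt n|\lambda_k^\circ-\lambda_k|}{\hat\sigma_k},\qquad T^*=\max_{k\le K}\frac{|\sum_i\xi_i\hat\ell_{i,k}|}{\sqrt n\,\hat\sigma_k}.$$
Let $\mathbb P^*$ denote probability over the multipliers alone, and let $c^*_{1-\alpha}$ be the $(1-\alpha)$-quantile of $T^*$ under $\mathbb P^*$.

**Definition 1 (Efficient Simultaneous Inference).** An estimator and its scores give *efficient simultaneous inference* at $Q$ if the following hold.

- **(a)** $\max_{k\le K}|\hat\sigma_k/\sigma_k-1|\to0$ in probability.
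- **(b)** $\max_{k\le K}\sup_t|\mathbb P(\sqrt n(\lambda_k^\circ-\lambda_k)/\hat\sigma_k\le t)-\Phi(t)|\to0$.
- **(c)** $\sup_t|\mathbb P(T\le t)-\mathbb P^*(T^*\le t)|\to0$ in probability, and $\mathbb P(T\le c^*_{1-\alpha})\to1-\alpha$ for every $\alpha\in(0,1)$. The latter also holds if $c^*_{1-\alpha}$ is computed from a diverging number of multiplier draws.

Property (c) gives exact asymptotic simultaneous coverage of the intervals $\lambda_k^\circ\pm c^*_{1-\alpha}\hat\sigma_k/\sqrt n$. By the triangle inequality, it also gives a conservative band for $\sum_{k\le K}\lambda_k\phi_k$ with half-width $c^*_{1-\alpha}n^{-1/2}\sum_k\hat\sigma_k|\phi_k|$. These are the conclusions of Theorem 7 of Schindl et al., which assumes that $Q$ is Lipschitz, $\sigma_k\ge c/k$, and $K^5\log^4(enK)/n\to0$. The second assumption is never needed.

**Lemma 1 (Automatic Variance Bound).** *There is $c>0$, depending on $Q$, such that $\sigma_k\ge c/k$ for all $k\ge1$.*

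## 3 The Growth Threshold

Let $\mathcal H_0$ be the class of Lipschitz quantile functions. For $0<s\le1$, write $Q\in\mathcal H_s$ if $q$ is $s$-Hölder on $[0,1]$. For $1<s\le2$, require instead that $q'$ be $(s-1)$-Hölder. In every case $q$ may vanish on intervals, so outcomes may have atoms.

### 3.1 Simultaneous Inference

**Theorem 1 (Simultaneous Inference at the Sharp Rate).** *Either estimator, with the jackknife scores, gives efficient simultaneous inference in each of the following cases:*

1. *$Q\in\mathcal H_0$ and $K^4=O(n)$;*
2. *$Q\in\mathcal H_s$ for some $0<s<1$, and $K^{4-2s}=o(n)$.*

The first case contains the earlier theorem. It has no logarithmic factor, and $K^4/n$ need not tend to zero.

### 3.2 A Matching Lower Bound

The next result applies to arbitrary procedures, even those required to work only at each fixed distribution.

**Theorem 2 (Necessity).** *Fix $s\in[0,1)$, $\alpha\in(0,1/2)$, and a sequence $1\le a_n=O(\log n)$. Suppose closed intervals $I_{k,n}$, computed from the sample, satisfy*
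$$\liminf_{n\to\infty}\min_{k\le K}\mathbb P(\lambda_k\in I_{k,n})\ge1-\alpha,\qquad \min_{k\le K}\mathbb P\big(|I_{k,n}|\le a_n\sigma_k/\sqrt n\big)\to1$$
*at every $Q\in\mathcal H_s$. Then $K^{4-2s}=O(na_n^2)$.*

Properties (a) and (b) produce such intervals with $a_n$ constant. Consequently, **efficient simultaneous inference is possible at every Lipschitz quantile function if and only if $K=O(n^{1/4})$.**

If only (a) and (c) are required, the bound $c^*_{1-\alpha}\le\sqrt{2\log(2K/\alpha)}$ still forces $K^{4-2s}=O(n\log n)$. The theorem does not rule out coverage by substantially wider intervals.

## 4 Tails and Smoothness

### 4.1 Unbounded Outcomes

We say that $Q$ has *regular tails* with exponent $\beta\in(0,1/2)$ if, for some $C_0$ and all $0<u\le v\le1/2$,
$$\operatorname{TV}(q;[u,1/2])\le C_0\{1+q(u)\},\qquad 1+q(u)\le C_0(v/u)^{3/2-\beta}\{1+q(v)\}, \tag{2}$$
and the same holds for $q(1-\cdot)$. Here TV denotes total variation.

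**Theorem 3 (Inference Under Regular Tails).** *Suppose $Q$ has regular tails with exponent $\beta$ and $K^2(\log n)^{4/\beta}=o(n)$. Then either estimator, with the jackknife scores, gives efficient simultaneous inference.*

Condition (2) holds whenever $q$ has bounded variation on $[0,1]$. By Potter's bounds, it also allows $q$ to increase monotonically to infinity at either endpoint, with index of regular variation greater than $-3/2$. Examples include the normal, exponential, logistic, and lognormal laws, and all Pareto and Student laws with finite variance. Zero-inflated generalized Pareto laws with finite variance, which Schindl et al. use to model spending, are also covered.

The exponent $1/2$ is a natural limit for the jackknife.

**Proposition 1 (Jackknife Inflation).** *For uniform outcomes and $2\le k<n$, we have $\mathbb E\hat\sigma_k^2/\sigma_k^2\ge ck^2/n$ for an absolute constant $c>0$.*

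### 4.2 Nearly $n$ Moments

To pass this limit, we estimate $q$ in (1). Put $J=\lceil n^{1/6}\rceil$ and $Q_n(0)=\min_iY_i$. Let $\hat q$ interpolate linearly between the values
$$\hat q\big((j-\tfrac12)/J\big)=J\{Q_n(j/J)-Q_n((j-1)/J)\},\qquad j=1,\dots,J,$$
with its first and last pieces extended to the endpoints. With $t_i=(i-1)/n$, define the *smoothed scores*
$$\hat\ell_{i,k}=\int_0^{t_i}\phi_k\hat q-\frac1n\sum_{l=1}^n\int_0^{t_l}\phi_k\hat q.$$
The standard errors and bootstrap are computed from these scores as before.

**Theorem 4 (Inference for Smooth Quantile Functions).** *Suppose $Q\in\mathcal H_s$ for some $s\in(1,2]$ and $K=o(n/\log n)$. Then the plug-in estimator, with the smoothed scores, gives efficient simultaneous inference.*

The point estimates are unchanged, and $s$ need not be known. The attainable exponent thus rises from $1/4$ toward $1/2$ as $s$ runs over $[0,1)$, and it equals $1$ as soon as $s>1$.

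## 5 Difference-in-Differences

Consider four independent samples indexed by group $g\in\{0,1\}$ and period $t\in\{0,1\}$. Their deterministic sizes satisfy $n_{gt}\ge cn$, where $n=\sum n_{gt}$. Under consistency, no anticipation, and additive parallel trends on the first $K$ $L$-moments, Theorem 1 of Schindl et al. identifies the treatment effects as
$$\theta_k=\sum_{g,t}(-1)^{g+t}\lambda_k(Q_{gt}),\qquad k\le K.$$
Estimate $\theta_k$ by the same contrast of cell estimators, and multiply the scores in cell $(g,t)$ by $(-1)^{g+t}n/n_{gt}$.

**Corollary 1 (Growing Collections of Treatment Effects).** *Suppose each cell satisfies the hypotheses of Theorem 1, 3, or 4, with the corresponding estimator and scores. Then (a)–(c) hold for $\theta_1,\dots,\theta_K$, with $\sigma_k^2=\sum_{g,t}(n/n_{gt})\sigma_k^2(Q_{gt})$.*

## 6 Discussion and Conclusion

Roughness of the quantile density can restrict efficient inference to $n^{1/4}$ moments. Regular tails, even heavy ones, allow nearly $\sqrt n$, and smoothness up to the boundary allows nearly $n$. These are statistical limits: each additional coordinate still needs its own parallel trends restriction to be interpreted causally. We leave open the boundary case $K^{4-2s}\asymp n$ for $0<s<1$, the best logarithmic factors in Theorems 3 and 4, and inference under changes-in-changes.

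# Supplementary Material

Appendix A collects two general lemmas, and Appendix B proves the results of the main text.

Write $w(u)=u(1-u)$, $\Lambda=\log n$, and $\operatorname{rms}_i(y_i)=(n^{-1}\sum_iy_i^2)^{1/2}$. For a random variable, $\|X\|_{\mathbb P,p}=(\mathbb E|X|^p)^{1/p}$. Positive constants $c,C$ may change between lines and depend on $Q$, but not on $n$, $k$, or $r$. Order symbols are uniform over $k\le K$.

## A Technical Lemmas

### A.1 Legendre Polynomials

Let $A_k(u)=-\int_u^1\phi_k$. Legendre's equation and integration by parts give
$$(w\phi_k')'=-k(k-1)\phi_k,\qquad w\phi_k'=-k(k-1)A_k,\qquad\int_0^1 w\phi_j'\phi_k'=k(k-1)\mathbb I(j=k). \tag{3}$$

Erdélyi, Magnus and Nevai (1994) prove that the orthonormal polynomials for the weight $(1-x^2)^r$ on $[-1,1]$ satisfy $(1-x^2)^{r+1/2}p(x)^2\le2e(2+\sqrt2r)/\pi$. The derivatives $\phi_k^{(r)}$ are orthogonal for the weight $w^r$, with squared norms $(k-1+r)!/(k-1-r)!\le k^{2r}$. Together with Markov's polynomial inequality, this yields
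$$|\phi_k^{(r)}|\le C^{r+1}\min\{k^rw^{-r/2-1/4},\,k^{2r+1/2}\}\quad(r\ge0),\qquad |A_k|\le Ck^{-1}w^{1/4}\quad(k\ge2). \tag{4}$$

Finally, if $2u-1=\cos\vartheta$ and $w\ge k^{-2}$, then (Szegő, 1975, Theorem 8.21.13)
$$\phi_k(u)=\sqrt{2/\pi}\,w^{-1/4}\big\{\cos\big((k-\tfrac12)\vartheta-\tfrac\pi4\big)+O\big(1/(k\sqrt w)\big)\big\}. \tag{5}$$

### A.2 From Linearization to Coverage

The following lemma tolerates a small set of coordinates whose errors vanish arbitrarily slowly. This is what removes the logarithms from Theorem 1.

**Lemma 2.** *Let $\nu_k$ be deterministic, with $\max_k|\nu_k/\sigma_k-1|\to0$. Let $X_1,\dots,X_n$ be independent centered vectors such that $Z=n^{-1/2}\sum_iX_i$ has covariance $\Gamma$ with unit diagonal. Let $(x_{i,k})$ be a possibly random array. The multipliers are independent of all other variables. Define*
$$\varepsilon_k=\big|\sqrt n(\lambda_k^\circ-\lambda_k)/\nu_k-Z_k\big|+\operatorname{rms}_i\big(\hat\ell_{i,k}/\nu_k-x_{i,k}\big).$$
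*Then (a)–(c) hold under the following conditions.*

- **(A)** *For some $B\ge1$ with $B^2\Lambda^7/n\to0$, we have $\mathbb Ee^{|X_{i,k}|/B}\le2$ and $n^{-1}\sum_i\mathbb E|X_{i,k}|^{2+j}\le B^j$ for $j=1,2$.*
- **(B)** *$\max_{j,k}|n^{-1}\sum_ix_{i,j}x_{i,k}-\Gamma_{jk}|=o_p(\Lambda^{-2})$.*
- **(C)** *$\varepsilon_k\le\varepsilon_k'+o_p(\Lambda^{-1})$, where $\|\varepsilon'_k\|_{\mathbb P,12}\le\delta_k$ and $\Delta:=\sum_{k\le K}\delta_k^6\to0$.*

*If $x=X$, $|X_{i,k}|\le B/2$, and $B^2\Lambda^7/n\to0$, then (A) and (B) hold automatically.*

**Proof:** In the last assertion, (A) is immediate. Bernstein's inequality and a union bound show that the quantity in (B) is $O_p(B\sqrt{\Lambda/n}+B^2\Lambda/n)=o_p(\Lambda^{-2})$.

**Gaussian Approximation:** Let $G\sim\mathcal N(0,\Gamma)$ and $Z^*=n^{-1/2}\sum_i\xi_ix_i$. We use three results of Chernozhukov, Chetverikov and Kato.

- Under (A), the probabilities of any rectangle under $Z$ and $G$ differ by at most $C(B^2\Lambda^7/n)^{1/6}$ (2017, Proposition 2.1).
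- Suppose two centered Gaussian $p$-vectors have covariances within $\eta$ entrywise, and one has unit variances. Their maxima are then within $C\eta^{1/3}\{1\vee\log(p/\eta)\}^{2/3}$ in Kolmogorov distance (2015, Theorem 2).
- The density of $\|G\|_\infty$ at $t$ is at most $2(1\vee t)$ (2015, Comment 6 and proof of Theorem 3).

By the first two, for any deterministic $\mathcal B\subseteq\{1,\dots,K\}$, the law of $\max_{\mathcal B}|G_k|$ approximates that of $\max_{\mathcal B}|Z_k|$ in Kolmogorov distance. It also approximates the conditional law of $\max_{\mathcal B}|Z_k^*|$, in probability.

**Exceptional Coordinates:** Fix $p\in(0,1)$. Let $t$ be the $p$-quantile of $\|G\|_\infty$ and put $b=1+t$, so that $b^2\le C\Lambda$. The set $\mathcal B=\{k:\delta_k>b^{-4}\}$ satisfies
$$|\mathcal B|\le b^{24}\Delta,\qquad\sum_{k\notin\mathcal B}\delta_k^{12}\le b^{-24}\Delta.$$

By the triangle inequality and (B), $|\hat\sigma_k/\nu_k-1|\le\varepsilon_k+o_p(\Lambda^{-2})$. Also $|n^{-1/2}\sum_i\xi_i\hat\ell_{i,k}/\nu_k-Z^*_k|\le\varepsilon_k|N_k|$, where each $N_k$ is standard normal under $\mathbb P^*$. In particular, $\max_k|N_k|=O_p(\sqrt\Lambda)$ and $\|\varepsilon_k'N_k\|_{\mathbb P,12}\le C\delta_k$.

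Markov's inequality and a union bound show that $\varepsilon'_k(1+|N_k|)$ is $o_p(b^{-2})$ uniformly off $\mathcal B$, and $o_p(1)$ uniformly over all $k$. Hence $e_k=\varepsilon_k(1+|N_k|)+t|\hat\sigma_k/\nu_k-1|$ satisfies
$$\max_{k\notin\mathcal B}e_k=o_p(1/b),\qquad\max_ke_k=o_p(b).$$

Fix $\zeta\in(0,1)$. With probability tending to one, $e_k<\zeta/b$ off $\mathcal B$ and $e_k<b/2$ on $\mathcal B$. The events $\{T\le t\}$ and $\{\|Z\|_\infty\le t\}$ can then differ only if
$$\big|\|Z\|_\infty-t\big|\le\zeta/b\qquad\text{or}\qquad\max_{\mathcal B}|Z_k|>t-b/2.$$
The first event has probability at most $C\zeta+o(1)$. The second has probability at most
$$\Delta\sup_{b\ge1}b^{24}\,\mathbb P(|G_1|>b/2-1)+o(1)=o(1).$$
Thus $\mathbb P(T\le t)\to p$. The same argument with $Z^*$ gives $\mathbb P^*(T^*\le t)\to p$ in probability.

**Coverage:** Taking $p$ on a fine finite grid and using monotonicity gives the uniform approximation in (c). For small $\zeta$, with probability tending to one, $c^*_{1-\alpha}$ lies between the $(1-\alpha\pm\zeta)$-quantiles of $\|G\|_\infty$. This proves coverage. A simulated quantile obeys the same brackets, by the Dvoretzky–Kiefer–Wolfowitz inequality. Finally, (a) and (b) follow from $\max_k\varepsilon_k=o_p(1)$ and the rectangle approximation. ∎

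### A.3 Higher-Order Remainders

Let $V_r(u)$ be the average of $d_{i_1}(u)\cdots d_{i_r}(u)$. The average is over distinct indices for $\hat\lambda_k$ and over all indices for $\tilde\lambda_k$. Let $W_r^{(i)}$ be the average over distinct indices different from $i$, with $W_0^{(i)}=1$. Define
$$H_{k,r}(u)=\int_{1/2}^u\phi_k^{(r)}q.$$

For any indices $i_1,\dots,i_p$,
$$\max_jY_{i_j}-\mathbb E\max(Y_1,\dots,Y_p)=-\int_0^1\Big\{\prod_{j}(u+d_{i_j}(u))-u^p\Big\}q(u)\,du.$$
Expanding the product and averaging gives
$$\lambda_k^\circ-\lambda_k=-\sum_{r=0}^{k-1}\frac1{(r+1)!}\int V_{r+1}\,dH_{k,r}. \tag{6}$$
For $\hat\lambda_k$, this is the Hoeffding expansion used by Schindl et al. In that case $V_r=\frac rnd_iW^{(i)}_{r-1}+(1-\frac rn)W_r^{(i)}$, so the jackknife scores are
$$\hat\ell_{i,k}=-\frac{n-1}n\sum_{r=0}^{k-1}\frac1{r!}\int\big(d_iW_r^{(i)}-W_{r+1}^{(i)}\big)\,dH_{k,r}. \tag{7}$$
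The $r=0$ terms of (6) and (7) are $\bar\ell_k=n^{-1}\sum_i\ell_{i,k}$ and $\ell_{i,k}-\bar\ell_k$, respectively. Define the seminorms
$$\mathcal R_r(H)=\sqrt n\Big|\int V_{r+1}\,dH\Big|+\operatorname{rms}_i\Big(\int\big(d_iW_r^{(i)}-W_{r+1}^{(i)}\big)\,dH\Big).$$
We obtain
$$\sqrt n\,|\lambda_k^\circ-\lambda_k-\bar\ell_k|+\operatorname{rms}_i(\hat\ell_{i,k}-\ell_{i,k})\le|\bar\ell_k|+\sum_{r=1}^{k-1}\frac{\mathcal R_r(H_{k,r})}{r!}. \tag{8}$$
By Chebyshev's inequality, $\max_k|\bar\ell_k|/\sigma_k=O_p(\sqrt{K/n})$. This is $o_p(\Lambda^{-1})$ when $K\le\sqrt n$.

**Lemma 3.** *Let $H$ be deterministic and locally absolutely continuous on $(0,1)$, with $H(1/2)=0$.*

1. *There are events $\mathcal E_n$, not depending on $H$ or $r$, with $\mathbb P(\mathcal E_n)\to1$ and the following property. If $1\le r\le\sqrt n$ and $|H|\le aw^{-(r+1)/2}$, then*
$$\mathbb P\Big(\mathcal E_n\cap\big\{\mathcal R_r(H)>a\Lambda^2\big(C\sqrt{r\Lambda/n}\big)^r\big\}\Big)\le Cn^{-9}.$$
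2. *$\|\mathcal R_1(H)\|_{\mathbb P,12}\le C\|H\|_\infty/\sqrt n$.*

**Proof:** Write $\rho_r=(C\sqrt{r\Lambda/n})^r$, where $C$ may increase between lines. The first three steps prove part 1.

**Pathwise Bounds:** Let $\mathcal E_n$ be the event that, for all $u\in(0,1)$,
$$\Big|\sum_id_i(u)\Big|\le\sqrt{\Lambda nw},\qquad\#\{i:U_i\le u\}\le\Lambda nu,\qquad\#\{i:U_i\ge u\}\le\Lambda n(1-u).$$
The Eicker–Jaeschke theorem gives $\sup_u|\sum_id_i|/\sqrt{nw}=O_p(\sqrt{\log\log n})$. By Daniels' theorem, each of the other two conditions fails with probability $1/\Lambda$. Both results are in Shorack and Wellner (1986). Thus $\mathbb P(\mathcal E_n)\to1$.

On $\mathcal E_n$, all $U_i$ lie in $[u_0,1-u_0]$, where $u_0=1/(n\Lambda)$. The counting bounds also give $\sum_id_i^2\le\Lambda nw$ and, on integrating by parts, $n^{-1}\sum_i1/w(U_i)\le C\Lambda^2$.

Consider any subsample of size $m\ge n-2$. It satisfies $|\sum d_i|\le y$ and $\sum d_i^2\le y^2$, where $y=3\sqrt{\Lambda nw}$. Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$,
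$$\Big|\prod_i(1+zd_i)\Big|\le\exp(|z|y+|z|^2y^2/2).$$
Cauchy's estimate on $|z|=\sqrt r/y$ bounds the coefficient of $z^r$ by $(5y/\sqrt r)^r$; compare Gopalan and Yehudayoff (2020). Now divide by $\binom mr\ge(m/r)^r$. For either type of average, computed on any such subsample,
$$|V_r|\le\rho_rw^{r/2}\quad\text{on }\mathcal E_n. \tag{9}$$

**A Martingale in the Rank:** Let $V_r$ be either type of average on $m\in\{n-1,n\}$ observations. Fix $t\in[0,1/2)$ and a deterministic, locally absolutely continuous $L$ with $L(1/2)=0$ and $|L(u)|\le au^{-r/2}$ on $(t,1/2]$. We claim that on $\mathcal E_n$, outside an event of probability at most $2n^{-10}$,
$$\Big|\int_t^{1/2}V_r\,dL\Big|\le a\Lambda\rho_r. \tag{10}$$

Integrate by parts. The boundary term is at most $a\rho_r$, by (9). On $(0,u_0)$ we have $V_r=(-u)^r$, so that interval contributes at most $2au_0^{r/2}\le a\rho_r$. It remains to bound $\int_{t\vee u_0}^{1/2}L\,dV_r$.

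The processes $M_i(u)=\mathbb I(U_i\le u)-\int_0^u\mathbb I(U_i>v)(1-v)^{-1}dv$ are the standard orthogonal counting martingales. They satisfy $\mathrm d(d_i)=dM_i-d_i(1-u)^{-1}du$. Hence $dV_r=b\,du+\sum_ic_i\,dM_i$ with predictable coefficients, as follows.

- For averages over distinct indices, $b=-rV_r/(1-u)$. The coefficient $c_i$ is $r/m$ times the left limit of the order-$(r-1)$ average omitting $i$.
- For $V_r=D^r$, where $D=m^{-1}\sum_id_i$, we have $c_i=(D_-+1/m)^r-D_-^r$ and
$$b=-\frac{rD^r}{1-u}+\Big\{(D+\tfrac1m)^r-D^r-\tfrac rmD^{r-1}\Big\}\frac{\#\{i:U_i>u\}}{1-u}.$$

On $\mathcal E_n$ and for $u_0\le u\le1/2$, we have $|D|+1/m\le C\sqrt{\Lambda u/n}$. Taylor's formula and (9) therefore give, in both cases,
$$|b|\le\rho_ru^{r/2-1},\qquad|c_i|\le\rho_ru^{r/2}(\Lambda nu)^{-1/2}.$$
The drift contributes at most $a\rho_r\int_{u_0}^{1/2}du/u\le2a\Lambda\rho_r$.

Truncate each $c_i$ at its displayed deterministic bound. This preserves predictability and changes nothing on $\mathcal E_n$. The martingale $(a\rho_r)^{-1}\sum_i\int Lc_i\,dM_i$ then has jumps at most $1$ and predictable variation at most $\int_{u_0}^{1/2}2/(\Lambda u)\,du\le4$. Such a martingale exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2x+8)\}$ (van de Geer, 1995, Lemma 2.1). Taking $x=30\Lambda$ proves (10).

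**Assembling the Terms:** By reflection, it suffices to integrate over $(0,1/2]$. Apply (10) at order $r+1$, with $t=0$ and $L=H$. The terms of $\mathcal R_r(H)$ containing $V_{r+1}$ or $W^{(i)}_{r+1}$ are then at most $a\Lambda\sqrt n\,\rho_{r+1}\le a\Lambda^{3/2}\rho_r$. The remaining term is
$$\int_0^{1/2}d_iW_r^{(i)}dH=\mathbb I(U_i<\tfrac12)\int_{U_i}^{1/2}W_r^{(i)}dH-\int_0^{1/2}W_r^{(i)}d\tilde H,$$
where $\tilde H(u)=uH(u)+\int_u^{1/2}H$ satisfies $|\tilde H|\le C^rau^{-r/2}$.

The second integral is covered by (10). For the first, condition on $U_i$, which is independent of $W_r^{(i)}$, and use $|H|\le C^raU_i^{-1/2}u^{-r/2}$ on $[U_i,1/2]$. The total is at most $a\Lambda\rho_rw(U_i)^{-1/2}$. A union bound over $i$ and the inequality $n^{-1}\sum_i1/w(U_i)\le C\Lambda^2$ prove part 1.

**The Quadratic Term:** Put $\kappa_{ij}=\int d_id_j\,dH$. The function $d_id_j$ vanishes at both endpoints and has variation at most $4$, so $|\kappa_{ij}|\le4\|H\|_\infty$. For $i\ne j$, this kernel has mean zero in each argument.

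Burkholder's inequality gives $\|\sum D_j\|_{\mathbb P,p}^2\le C_p\sum\|D_j\|_{\mathbb P,p}^2$ for martingale differences and $p\ge2$. Applying it once, and then twice, yields
$$\Big\|\sum_{j:j\ne i}\kappa_{ij}\Big\|_{\mathbb P,12}\le C\sqrt n\|H\|_\infty,\qquad\Big\|\sum_{i<j}\kappa_{ij}\Big\|_{\mathbb P,12}\le Cn\|H\|_\infty.$$
The second bound also holds after deleting an observation, and the diagonal sum is at most $4n\|H\|_\infty$. Part 2 follows from Minkowski's inequality. ∎

## B Proofs

### B.1 Proof of Lemma 1

If $\psi$ is smooth and compactly supported in $(0,1)$, then $\mathbb E[d_i(u)\psi'(U_i)]=\psi(u)$. By (1) and Cauchy–Schwarz,
$$\sigma_k\|\psi'\|_2\ge\Big|\int\phi_k\psi q\Big|. \tag{11}$$
Take $\psi=\chi\phi_k$, where $\chi\ge0$ is a fixed smooth bump with $\int\chi q>0$. By (4), $\|\psi'\|_2\le Ck$. The integral $\int\chi\phi_k^2q$ is positive for every $k$. By (5) and the Riemann–Lebesgue lemma, it tends to $\pi^{-1}\int\chi qw^{-1/2}>0$. It is therefore bounded away from zero. ∎

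### B.2 Proof of Theorem 1

Apply Lemma 2 with $\nu_k=\sigma_k$ and $x_{i,k}=X_{i,k}=\ell_{i,k}/\sigma_k$. Since $|\ell_{i,k}|\le\|q\|_\infty$, Lemma 1 gives $|X_{i,k}|\le CK$. As $K=O(n^{1/(4-2s)})$ with $s<1$, conditions (A) and (B) hold. We verify (C) using (8).

Group the indices into dyadic blocks $m\le k<2m$. For each block, write $q=q_1+q_2$ with
$$\|q_1\|_\infty\le C,\qquad\|q_1'\|_\infty\le Cm^{1-s},\qquad\|q_2\|_\infty\le Cm^{-s}.$$
For $s>0$, obtain $q_1$ by extending $q$ constantly outside $[0,1]$ and mollifying at scale $1/m$. For $s=0$, take $q_1=0$ in every block.

**Orders $r\ge2$:** Integrate the $q_1$ part of $H_{k,r}$ by parts, and bound the $q_2$ part directly. By (4), $|H_{k,r}|\le C^rk^{r-s}w^{-r/2}$. Lemma 3(1) and a union bound over $(k,r)$ show that, with probability tending to one,
$$\frac1{\sigma_k}\sum_{r\ge2}\frac{\mathcal R_r(H_{k,r})}{r!}\le CK^{1-s}\Lambda^2\sum_{r\ge2}\frac{(CK\sqrt{r\Lambda/n})^r}{r!}\le\frac{CK^{3-s}\Lambda^3}{n}.$$
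This is $o(\Lambda^{-1})$, because $3-s<4-2s$.

**Order $r=1$:** For $k\ge2$, integration by parts gives
$$H_{k,1}(u)=\big[\phi_kq_1\big]_{1/2}^u+k^{1-s}f_k(u),\qquad f_k(u)=k^{s-1}\int_{1/2}^u(\phi_k'q_2-\phi_kq_1').$$
The first summand is at most $Cw^{-1/4}$ in absolute value. By Lemma 3(1), its standardized contribution is $O_p(K\Lambda^{5/2}/\sqrt n)=o_p(\Lambda^{-1})$.

For the second, put $\varepsilon_k'=k^{1-s}\mathcal R_1(f_k)/\sigma_k$, with $\varepsilon_1'=0$. Lemma 3(2) allows us to take
$$\delta_k=Ck^{2-s}\eta_k/\sqrt n,\qquad\eta_k=\|f_k\|_\infty.$$

**Summability:** By (4), $|f_k'|\le Cw^{-3/4}$. The functions $f_k$ are thus uniformly bounded and uniformly $1/4$-Hölder. It follows that $|f_k|\ge\eta_k/2$ on an interval of length $c\eta_k^4$, so $\eta_k^6\le C\int f_k^2$.

Apply Bessel's inequality to the orthonormal systems $\{\phi_k\}$ and $\{\sqrt w\,\phi_k'/\sqrt{k(k-1)}\}$. This gives
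$$\sum_{m\le k<2m}f_k(u)^2\le C\Big|\int_{1/2}^u\Big(\frac{m^{2s}q_2^2}w+m^{2s-2}(q_1')^2\Big)\Big|\le C\Big|\int_{1/2}^u\frac{dv}{w(v)}\Big|.$$
The right side is integrable in $u$, so $\sum\eta_k^6\le C$ on each block. For $s>0$, summing over blocks gives $\Delta\le C(K^{4-2s}/n)^3\to0$.

For $s=0$, the decomposition does not depend on the block. Bessel's inequality then applies to all $k$ at once and gives $\sum_{k\ge2}\eta_k^6<\infty$. Since $K^4=O(n)$, dominated convergence yields
$$\Delta=C\sum_{2\le k\le K}(k^4/n)^3\eta_k^6\to0.$$
Thus (C) holds in both cases. ∎

### B.3 Proof of Theorem 2

We use Baire's theorem to pass from pointwise to locally uniform validity. We then apply a two-point bound on interval length, in the manner of Low (1997).

**Local Uniformity:** Let $\mathcal X$ be the set of strictly positive functions in the closure of $C^\infty[0,1]$ under the $s$-Hölder norm, or the supremum norm if $s=0$. It is an open subset of a Banach space. Each $q\in\mathcal X$ defines $Q(u)=\int_0^uq$, which lies in $\mathcal H_s$.

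Put $\gamma=(1-2\alpha)/4$. Let $\mathcal G_N$ consist of those $q\in\mathcal X$ such that, for all $n\ge N$ and $k\le K_n$,
$$\mathbb P(\lambda_k\in I_{k,n})\ge1-\alpha-\gamma,\qquad\mathbb P(|I_{k,n}|\le a_n\sigma_k/\sqrt n)\ge1-\gamma. \tag{12}$$

Both $\lambda_k$ and $\sigma_k$ are continuous in $q$. By Scheffé's lemma, the law of a sample of fixed size is continuous in total variation. Since the conditions defining the events are closed, both probabilities are upper semicontinuous in $q$. Hence $\mathcal G_N$ is closed in $\mathcal X$.

These sets cover $\mathcal X$ by hypothesis. By Baire's theorem, some $\mathcal G_N$ contains a ball. We may take its center $\bar q=\bar Q'$ to be smooth.

**The Perturbation:** Fix a nonzero smooth $\chi\ge0$ supported in $[1/4,3/4]$. Fix also a smooth $\psi$, with values in $[0,1]$ and compact support in $(0,1)$, that equals one on $[1/8,7/8]$. For small $|x|$, the map $S_x(u)=u+x\psi(u)$ is an increasing diffeomorphism of $[0,1]$. Define
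$$Q_x=(\bar Q+\epsilon k^{-1-s}\chi\phi_k)\circ S_x=\bar Q\circ S_x+\epsilon k^{-1-s}(\chi\phi_k)(\cdot+x).$$

By (4), the derivative of the last term is bounded by $C\epsilon k^{-s}$ and has Lipschitz constant at most $C\epsilon k^{1-s}$. Its Hölder norm is therefore at most $C\epsilon$. Fix $\epsilon>0$ so that $Q_x'\in\mathcal G_N$ for all $k$ and all $|x|\le x_0$, where $x_0>0$ does not depend on $k$.

**Small Variance:** Integration by parts gives $|\int_0^u\phi_k\bar q|\le C/k$. The function
$$\phi_k(\chi\phi_k)'=\tfrac12(\chi\phi_k^2)'+\tfrac12\chi'\phi_k^2$$
has an antiderivative bounded uniformly in $k$. Hence $\sigma_k(Q_0)\le C/k$.

**Large Curvature:** Let
$$g(x)=\lambda_k(Q_x)=\int(\bar Q\circ S_x)\phi_k+\epsilon k^{-1-s}\int\chi(u)\phi_k(u)\phi_k(u-x)\,du.$$
By (3)–(5), $\int\chi\phi_k\phi_k''=-k(k-1)\int\chi\phi_k^2/w+O(k)\le-ck^2$ for large $k$. Since $|\phi_k'''|\le Ck^3$ on $[1/8,7/8]$,
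$$g''(x)\le C+\epsilon k^{-1-s}(-ck^2+C|x|k^3).$$
Thus, for some $c_1>0$, we have $g''(x)\le-ck^{1-s}$ whenever $|x|\le c_1/k$ and $k$ is large.

Take $k=\min(K_n,\lfloor\sqrt n\rfloor)$ and $\delta=\eta/\sqrt n$, with $\eta\le c_1$ fixed. Considering $g(\delta)+g(-\delta)-2g(0)$ shows that one of $x=\pm\delta$ satisfies
$$|g(x)-g(0)|\ge c\eta^2k^{1-s}/n.$$

**Comparison:** The density of $S_x(U_1)$ is $1+O(\delta)$. By Pinsker's inequality, the sample laws under $Q_x=Q_0\circ S_x$ and $Q_0$ are within $C\eta$ in total variation. Choose $\eta$ so that $C\eta<\gamma$.

By (12), under $Q_0$ the interval $I_{k,n}$ contains both $g(0)$ and $g(x)$, and has length at most $a_n\sigma_k(Q_0)/\sqrt n$, with probability greater than $1-2\alpha-4\gamma=0$. Therefore $k^{1-s}/n\le Ca_n/(k\sqrt n)$, that is, $k^{4-2s}\le Cna_n^2$ for all large $n$. Since $s<1$ and $a_n=O(\log n)$, this excludes $k=\lfloor\sqrt n\rfloor$. Hence $k=K_n$. ∎

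### B.4 Proof of Theorem 3

We derive bounds on $(0,1/2]$; the other half follows by reflection. Let $h(u)=1+q(1/2)+\operatorname{TV}(q;[u,1/2])$. This function is nonincreasing, and (2) gives
$$1+q\le h\le C(1+q),\qquad h(u)\le C(v/u)^{3/2-\beta}h(v)\quad(u\le v).$$

**Local Variance Bound:** We claim that
$$h(u)\le Ck\sigma_ku^{-3/4}\qquad(k^{-2}\le u\le1/2). \tag{13}$$
If $h$ is bounded, this follows from Lemma 1. Otherwise $q\ge ch$ on some interval $(0,u_1]$.

Suppose first that $Mk^{-2}\le u\le u_1/4$, for a large constant $M$. In (11), take $\psi=\chi(\cdot/u)\phi_k$, where $\chi\ge0$ is smooth, supported in $[1,4]$, and equal to one on $[2,3]$. By (4), $\|\psi'\|_2\le Cku^{-1/4}$.

In the variable $\vartheta$ of (5), the interval $[2u,3u]$ has length of order $\sqrt u\ge\sqrt M/k$. Hence $\int_{2u}^{3u}\phi_k^2\ge c\sqrt u$ if $M$ is large. It follows that $\int\phi_k\psi q\ge ch(u)\sqrt u$, which proves (13) in this range.

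The growth bound on $h$ extends (13) to $k^{-2}\le u\le Mk^{-2}$. Lemma 1 covers $u\ge u_1/4$ and the finitely many $k$ with $Mk^{-2}>u_1/4$.

**Oscillatory Integrals:** We next show that, for all $r\ge0$,
$$|H_{k,r}(u)|\le C^{r+1}\sigma_kk^ru^{-(r+1)/2}\min\{1,(k^2u)^\beta\}. \tag{14}$$
For $k=1$, this follows from $q\le Cu^{\beta-3/2}$. Let $k\ge2$ and $k^{-2}\le v\le v'\le\min(2v,1/2)$. Integrate by parts, using the antiderivative $\phi_k^{(r-1)}$, or $A_k$ if $r=0$. Equations (4) and (13) give
$$\Big|\int_v^{v'}\phi_k^{(r)}q\Big|\le C^{r+1}k^{r-1}v^{1/4-r/2}h(v)\le C^{r+1}\sigma_kk^rv^{-(r+1)/2}.$$
Summing over $v=u,2u,4u,\dots$ proves (14) for $u\ge k^{-2}$.

For $v<k^{-2}$, we have $q(v)\le C\sigma_kk^{5/2}(k^2v)^{\beta-3/2}$ and $|\phi_k^{(r)}(v)|\le C^{r+1}k^{2r+1/2}$. Integrating, and adding the bound at $k^{-2}$, gives
$$|H_{k,r}(u)|\le C^{r+1}\sigma_kk^{2r+1}(k^2u)^{\beta-1/2}\qquad(u<k^{-2}).$$
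This implies (14), since $k\le u^{-1/2}$.

**Remainder Bound:** Put $\pi_n=(K^2/n)^\beta$. By assumption, $K/\sqrt n\le\pi_n=o(\Lambda^{-4})$ for large $n$. By (14) and Lemma 3(1), with probability tending to one,
$$\frac1{\sigma_k}\sum_{r\ge1}\frac{\mathcal R_r(H_{k,r})}{r!}\le C\Lambda^2\sum_{r\ge1}\frac{(CK\sqrt{r\Lambda/n})^r}{r!}\le\frac{C\Lambda^{5/2}K}{\sqrt n}=o(\Lambda^{-1}).$$

**Truncation:** Taking $r=0$ in (14) gives $|\ell_{i,k}|\le C\sigma_kK^{2\beta}w(U_i)^{\beta-1/2}$. Let $\ell'_{i,k}=\ell_{i,k}\mathbb I(u_0\le U_i\le1-u_0)$, with $u_0=1/(n\Lambda)$ as before. Direct integration yields
$$|\ell'_{i,k}|\le C\sigma_k\sqrt{n\Lambda}\,\pi_n,\qquad\sqrt n\,|\mathbb E\ell'_{i,k}|\le C\sigma_k\pi_n,\qquad\mathbb E(\ell_{i,k}-\ell'_{i,k})^2\le C\sigma_k^2\pi_n^2.$$

Set $\nu_k^2=\operatorname{Var}\ell'_{i,k}$ and $x_{i,k}=X_{i,k}=(\ell'_{i,k}-\mathbb E\ell'_{i,k})/\nu_k$. Then $\nu_k/\sigma_k\to1$ uniformly. Conditions (A) and (B) hold with $B=C\sqrt{n\Lambda}\,\pi_n$, because $\Lambda^8\pi_n^2\to0$.

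On $\mathcal E_n$ no score is truncated. Equation (8), the remainder bound, and the bound on $\mathbb E\ell'_{i,k}$ therefore give (C) with $\varepsilon_k'=0$. Lemma 2 completes the proof. ∎

### B.5 Proof of Proposition 1

By scaling, take $q=1$. Then $\ell_{i,k}$ is the centered value of $A_k(U_i)$, so $c/k\le\sigma_k\le\|A_k\|_2\le C/k$.

The terms in (7) involving different sets of observations are orthogonal. The term of $\hat\ell_{1,k}$ involving exactly $\{1,j\}$ is $-\kappa_{1j}/n$, where $\kappa_{1j}=\int d_1d_j\phi_k'$. Hence $\mathbb E\hat\sigma_k^2\ge(n-1)n^{-2}\mathbb E\kappa_{12}^2$. By (3),
$$\big|\mathbb E[\kappa_{12}\phi_k(U_1)(1-2U_2)]\big|=\Big|\int\phi_k'A_kw\Big|=k(k-1)\|A_k\|_2^2\ge c.$$
Cauchy–Schwarz gives $\mathbb E\kappa_{12}^2\ge c$. Thus $\mathbb E\hat\sigma_k^2\ge c/n$, and the result follows from $\sigma_k\le C/k$. ∎

### B.6 Proof of Theorem 4

We linearize in the spacings, following Chernoff, Gastwirth and Johns (1967), and keep track of the dependence on $k$.

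Set $U_{(0)}=0$, $Y_{(0)}=Q(0)$, and $S_j=U_{(j)}-U_{(j-1)}$. We may write $S_j=E_j/E$, where $E_1,\dots,E_{n+1}$ are independent standard exponentials with sum $E$. Put
$$D_j=U_{(j-1)}-t_j=\sum_{l<j}(S_l-1/n).$$
Then $\max_j|D_j|=O_p(n^{-1/2})$ and $\sum_jS_j^2=O_p(1/n)$. Recall that $\|A_k\|_\infty\le C/k$.

**Linearization:** Summation by parts and Taylor's formula give
$$\tilde\lambda_k-\lambda_k=\int A_kq-\sum_{j=1}^nA_k(t_j)(Y_{(j)}-Y_{(j-1)}),$$
$$Y_{(j)}-Y_{(j-1)}=\{q(t_j)+q'(t_j)D_j+O(|D_j|^s+S_j)\}S_j.$$
Define
$$b_k=\int A_kq-\frac1n\sum_j(A_kq)(t_j),\qquad c_{j,k}=(A_kq)(t_j)+\frac1n\sum_{l>j}(A_kq')(t_l).$$
Collecting terms,
$$\tilde\lambda_k-\lambda_k=b_k-\sum_jc_{j,k}(S_j-\tfrac1n)-\sum_j(A_kq')(t_j)D_j(S_j-\tfrac1n)+O_p(k^{-1}n^{-s/2}). \tag{15}$$

To bound the second sum, let $z_j=k(A_kq')(t_j)=O(1)$ and $\zeta=1/E-1/n=O_p(n^{-3/2})$. Then $k$ times that sum equals
$$\frac1{E^2}\sum_{l<j}z_j(E_l-1)(E_j-1)+\frac\zeta E\sum_jz_j(j-1)(E_j-1)+\zeta\sum_jz_jD_j.$$
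By Burkholder's inequality, the first two sums here have fourth moments $O(n^4)$ and $O(n^6)$. A union bound over $k\le n$ shows that the whole expression is $O_p(n^{-3/4})$.

Let $\bar c_k=n^{-1}\sum_jc_{j,k}$. Since $|c_{j,k}|\le C/k$ and $1-U_{(n)}=O_p(1/n)$, the first sum in (15) is
$$E^{-1}\sum_j(c_{j,k}-\bar c_k)(E_j-1)+O_p(1/(kn)).$$

**Discretization Bias:** We show that
$$|b_k|\le C\{\sqrt k/n^2+\Lambda/(kn)\}. \tag{16}$$
For $k=1$, this is the usual bound for a Riemann sum, so let $k\ge2$.

Because $q$ is Lipschitz, its cosine coefficients are absolutely summable. By the Lebesgue–Jackson bound, its $n$th cosine partial sum is uniformly within $C\Lambda/n$ of $q$. Replacing $q$ by that partial sum costs the second term of (16).

It remains to treat $A_k(u)e^{i\pi lu}$ with $|l|\le n$. This smooth function vanishes at both endpoints. By Poisson summation, its Riemann sum error is
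$$\sum_{m\ne0}\int_0^1A_k(u)e^{i\omega_mu}du,\qquad\omega_m=\pi l-2\pi mn,\qquad|\omega_m|\ge\pi|m|n.$$
Integration by parts and the Fourier transform of a Legendre polynomial give
$$\Big|\int_0^1A_k(u)e^{i\omega u}du\Big|=\frac{\sqrt{\pi(2k-1)}}{|\omega|^{3/2}}\,\big|J_{k-1/2}(|\omega|/2)\big|.$$
The Bessel function satisfies $J_\nu(x)^2\le(2/\pi)(x^2-\nu^2)^{-1/2}$ for $x>\nu\ge1/2$ (Watson, 1944, §13.74). Since $k<n$, the $m$th term is at most $C\sqrt k/(mn)^2$. Summing over $m$ and over the cosine coefficients proves (16).

**Variances and Scores:** Define
$$L_k(u)=-\int_u^1\phi_kq=(A_kq)(u)+\int_u^1A_kq',$$
so that $\sigma_k^2=\operatorname{Var}L_k(U_1)$. Since $\operatorname{TV}(A_k)\le1$ and $q'$ is $(s-1)$-Hölder,
$$|c_{j,k}-L_k(t_j)|\le C(1/n+k^{-1}n^{1-s}).$$
Replacing $L_k$ by its value at the left end of each grid cell changes it by at most $\|L_k'\|_2/n\le C/n$ in $L^2$. By Lemma 1, the normalizer $\nu_k=\operatorname{rms}_j(c_{j,k}-\bar c_k)$ therefore satisfies
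$$|\nu_k/\sigma_k-1|\le C(K/n+n^{1-s})\to0.$$

Since $\|Q_n-Q\|_\infty=O_p(n^{-1/2})$, the error of $\hat q$ at its knots is $O_p(J^{-s}+J/\sqrt n)$. Consequently,
$$\|\hat q-q\|_\infty+\|\hat q'-q'\|_\infty=O_p(J^{1-s}+J^2/\sqrt n)=O_p(n^{-(s-1)/6}).$$
By the second formula for $L_k$, substituting $\hat q$ for $q$ changes $L_k$ uniformly by $O_p(k^{-1}n^{-(s-1)/6})$.

**Coverage:** Take $x_{j,k}=(c_{j,k}-\bar c_k)/\nu_k$ and $X_{j,k}=-x_{j,k}(E_j-1)$. The $x_{j,k}$ are deterministic and bounded. Thus (A) holds with constant $B$, and the error in (B) is zero.

We have $n/E=1+O_p(n^{-1/2})$, and fourth moments give $\max_k|Z_k|=O_p(n^{1/4})$. Combining the preceding steps,
$$\max_{k\le K}\varepsilon_k=O_p\big(K/n+n^{-(s-1)/6}\big)=o_p(\Lambda^{-1}).$$
Hence (C) holds with $\varepsilon'_k=0$, and Lemma 2 applies. ∎

### B.7 Proof of Corollary 1

The proofs above verify (A)–(C) in each cell, with normalizers $\nu_{k,gt}$. Put $\nu_k^2=\sum_{g,t}(n/n_{gt})\nu_{k,gt}^2$. Multiply the arrays $X$ and $x$ of cell $(g,t)$ by
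$$(-1)^{g+t}\frac n{n_{gt}}\frac{\nu_{k,gt}}{\nu_k},$$
and concatenate the four cells. The resulting vector $Z$ has unit variances.

The factors are deterministic and bounded, so (A) is preserved. The errors in (B) and (C) are at most a constant times the sum of the four cell errors. The proof of Lemma 2 uses no other property of the estimator, so it applies to the contrasts. ∎
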